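# Sharp Limits for Distribution-Free Assessment of Overlap from a Ranking of Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

An O-value is an upper confidence bound on the overlap in an observational study that is valid in finite samples under i.i.d. sampling alone. We study how far O-values can be improved, for the population overlap slack and for its quantile version, which may ignore a fraction $\delta\le 1/2$ of the population. With atomless covariates, every O-value for the quantile slack must also cover an explicit, generally larger parameter. We construct an exactly calibrated, rank-based O-value that reaches this parameter whenever the propensity score is estimated consistently. Suppose further that the units are ranked correctly by how extreme their propensity scores are. Let $n^*$ be the sample size at which an O-value tailored to the true distribution can refute overlap at level $o$. Our O-value needs at most a constant times $n^*\sqrt{\log(2+\min\{n^*o,1/(o\delta)\})}$ observations, and no O-value improves this factor uniformly over such distributions. For $\delta=0$ and fixed $o$, methods that examine one threshold at a time lose at least a factor of order $\log n/\log\log n$ in the worst case, whatever confidence band they use.

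Keywords: overlap, propensity score, distribution-free, O-value, instance optimality, lower bound

## 1 Introduction

Causal comparisons in an observational study require similar units to appear in both treatment arms. With a binary treatment $T$, covariates $X$ and propensity score $e(x)=\mathbb P(T=1\mid X=x)$, the relevant quantity is the probability of the rarer arm, $m(x)\triangleq\min\{e(x),1-e(x)\}$. A common requirement is the following.

**Condition 1** (Overlap at level $o$ on a fraction $\gamma$)**.** $\mathbb P(m(X)\ge o)\ge\gamma$.

Let $\mathcal O^*_\gamma$ be the largest $o$ for which Condition 1 holds. Lei et al. [2021] call $\mathcal O^*_1$ the *population overlap slack* and $\mathcal O^*_\gamma$ the *quantile overlap slack*. They define an *O-value* as a statistic $\hat{\mathcal O}$ with $\mathbb P(\hat{\mathcal O}\ge\mathcal O^*_\gamma)\ge1-\alpha$ under every distribution.

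For $\gamma=1$ they give four constructions, based on differences in means (DiM), tails (DiT) and ranks (DiR), and on classification error (CE). For $\gamma<1$ they extend only the last, through the inequality $\mathcal O^*_\gamma\le\mathbb E[m(X)]/\gamma$, and leave the others open. The same inequality appears in recent work [Neubrander et al., 2026]. Lei et al. suggest two routes to better O-values: tighter population bounds and tighter concentration inequalities. This paper finds where these routes end.

The first route ends at the parameter
$$\bar{\mathcal O}_\gamma\triangleq\sup\{o\in(0,1/2]:V(o)\le1-\gamma\},\qquad V(o)\triangleq\mathbb E\big[(1-m(X)/o)_+\big],\tag{1}$$
with $\sup\emptyset=0$. With atomless covariates, every O-value for $\mathcal O^*_\gamma$ also covers $\bar{\mathcal O}_\gamma$, and for $\gamma\ge1/2$ we attain this limit. For example, if $e(X)$ is uniform on $[0,1]$ and $\gamma=0.95$, the true slack is $0.025$, the existing bound is $0.263$, and the best possible limit is $0.05$.

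On the second route, concentration inequalities turn out to be unnecessary. One explicit distribution is least favorable for every monotone function of the tail counts, so such statistics can be calibrated exactly. Even exact calibration does not make the DiT O-value optimal, however, because evidence against overlap can be spread over many scales. We add up this evidence in an *Aggregated-Tails (AT) O-value*.

To measure power, we assume that the units are ranked correctly and compare with an oracle who designs a valid O-value knowing the true distribution. Table 1 summarizes the comparison. Validity never depends on the quality of the ranking.

| O-value | Worst-case sample size relative to the oracle | Result |
|---|---|---|
| DiM, DiR, CE | infinite | Remark 1 |
| DiT with any confidence band | at least of order $\log n/\log\log n$ | Theorem 4.2 |
| Any O-value | at least of order $\sqrt{\log n}$ | Theorem 4.1 |
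| AT | at most of order $\sqrt{\log n}$ | Theorem 3.2 |

Table 1: Refuting strict overlap ($\gamma=1$) at a fixed level $o<1/2$, given a correct ranking.

## 2 Preliminaries

### 2.1 Notation and assumption

Throughout, $X\in\mathbb R^d$, $\gamma\in[1/2,1]$, $\delta\triangleq1-\gamma$ and $o\in(0,1/2]$. O-values may be randomized. We fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and say that an O-value *refutes level $o$* if $\mathbb P(\hat{\mathcal O}<o)\ge1-\beta$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha$ and $\beta$. All proofs are in Appendix A.

**Assumption 1.** The observations $(T_i,X_i)_{i=1}^n$ are independent copies of $(T,X)$.

### 2.2 What every O-value must cover

Since $1-\mathbb E[m(X)]/o\le V(o)\le\mathbb P(m(X)<o)$, we have
$$\mathcal O^*_\gamma\le\bar{\mathcal O}_\gamma\le\mathbb E[m(X)]/\gamma,\qquad\bar{\mathcal O}_1=\mathcal O^*_1 .$$

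**Theorem 2.1.** *Let $\hat{\mathcal O}$ be a valid O-value for $\mathcal O^*_\gamma$. Then $\mathbb P(\hat{\mathcal O}\ge\bar{\mathcal O}_\gamma)\ge1-\alpha$ for every $n$ and every distribution under which $X$ has no atoms.*

The reason is that a region with $m=o/2$ cannot be told apart from a fine mixture of regions with $m=0$ and $m=o$. Only half of that mixture violates the level $o$.

### 2.3 Reduction to a ranking

A *ranking* consists of a guess $t(x)\in\{0,1\}$ of the rarer arm and a real score $s(x)$, with small scores indicating poor overlap. It is either fixed or fitted on a separate fold, on which we condition. An estimate $\hat e$ gives the ranking
$$t=\mathbf 1\{\hat e\le1/2\},\qquad s=\min\{\hat e,1-\hat e\}.\tag{2}$$

Let $Y\triangleq\mathbf 1\{T=t(X)\}$, so that $\mathbb P(Y=1\mid X)\ge m(X)$ always. We break ties in $s$ at random, write $R\sim\mathrm{Unif}[0,1]$ for the population rank of $s(X)$, and set $\eta(r)\triangleq\mathbb P(Y=1\mid R=r)$. The *tail count* $N_k$ is the sum of $Y_i$ over the $k$ lowest-ranked observations. The comparison with the oracle uses the following assumption.

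**Assumption 2** (Correct ranking)**.** $X$ has no atoms, $\mathbb P(Y=1\mid X)=m(X)$, and $m(X)$ is a nondecreasing function of $s(X)$.

This function is unknown and need not be smooth.

### 2.4 The oracle sample size

Let $n^*(o)$ be the least $n$ at which some valid O-value refutes level $o$ under the true distribution $P$. That O-value may use all covariates and may be designed for $P$. Define
$$g_r\triangleq(o-Y)\mathbf 1\{R\le r\}-o\delta,\qquad\Delta(r)\triangleq\mathbb E[g_r],\qquad v(r)\triangleq o(r-\delta)+o^2\delta .$$
The ratio $\Delta(r)_+^2/v(r)$ measures the evidence in one tail. We sum it over well-separated tails:
$$\mathcal I(o)\triangleq\sup\sum_l\frac{\Delta(r_l)_+^2}{v(r_l)}.\tag{3}$$
The supremum is over finite sequences in $(\delta,1]$ with $v(r_{l+1})\ge2v(r_l)$.

**Theorem 2.2.** *Under Assumption 2, $c/\mathcal I(o)\le n^*(o)\le C/\mathcal I(o)$.*

### 2.5 Contrast with existing results

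Theorem 2.1 uses the device of hiding a random function in an atomless covariate, which Barber [2020] used for binary regression. For $\delta=0$, the domination in Proposition 3.1 below is the binomial comparison familiar from sensitivity analysis [Rosenbaum, 2002] and privacy auditing [Steinke et al., 2023]. We extend it, without loss, to $\delta>0$.

The closest precedent for our rate is Wei et al. [2019]. They show that the squared minimax radius for testing a constant Gaussian mean against a monotone one is the square root of the logarithm of the dimension. Our null is instead distribution-free and tolerates a positive amount of violation. Our guarantee also holds instance by instance, uniformly as $o$ and $\delta$ tend to zero.

Pensia et al. [2024] show that reducing each observation to one bit can cost a logarithmic factor in a simple test. Theorem 4.2 concerns procedures that scan all thresholds. Multiscale tests of inequalities [Dümbgen and Spokoiny, 2001, Chetverikov, 2018] have optimality guarantees over smoothness classes, whereas we compare with an oracle for each distribution.

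## 3 The Aggregated-Tails O-value

### 3.1 Exact calibration

Let $B_i$ be the sum of the first $i$ terms of an i.i.d. Bernoulli($o$) sequence, and let $Z\sim\mathrm{Bin}(n,\delta)$ be independent of it. Put $N^0_k\triangleq B_{(k-Z)_+}$.

**Proposition 3.1.** *If $V(o)\le\delta$, then for any ranking there is a coupling with $N_k\ge N^0_k$ for all $k\le n$.*

This is attained. Let $P_0$ be the distribution with $X\sim\mathrm{Unif}[0,1]$ and $e(x)=o\,\mathbf 1\{x>\delta\}$, ranked by $t\equiv1$ and $s(x)=x$. Then $\mathcal O^*_\gamma=o$, and $(N_k)$ has the law of $(N^0_k)$. Hence $P_0$ is least favorable for every statistic that is nonincreasing in the tail counts.

### 3.2 Construction

Define the smallest useful tail size and the effective number of scales by
$$\ell(o)\triangleq1/o+no\delta,\qquad L(o)\triangleq\log_2\{2+n/\ell(o)\}.$$
For $n\delta<k\le n$, let $u_k\triangleq k-n\delta$ and
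$$z_k(o)\triangleq\frac{ou_k-N_k}{\sqrt{o\{(1-o)u_k+\ell(o)\}}}.$$
Let $k_j\triangleq\lceil n\delta\rceil+2^j$. Call $j$ a *grid index* if $2^j>\ell(o)$ and $k_j\le n$. The statistic is
$$\mathcal T(o)\triangleq\max\Big\{\max_k z_k(o)_+^2,\ \max_{\mathcal W}\sum_{j\in\mathcal W}\Big(z_{k_j}(o)_+^2-\frac12\Big)\Big\},\tag{4}$$
where $\mathcal W$ ranges over intervals of grid indices. The first term detects one strongly violated tail. The second collects weak violations across consecutive scales.

Let $c_\alpha(o)$ be the $(1-\alpha)$-quantile of $\mathcal T(o)$ computed from $(N^0_k)$. It depends only on $(n,o,\delta,\alpha)$. We define
$$\hat{\mathcal O}_{\rm AT}\triangleq\sup\{o\in(0,1/2]:\mathcal T(o)\le c_\alpha(o)\}.$$

**Theorem 3.1.** *For every distribution and every ranking, $\mathbb P(\hat{\mathcal O}_{\rm AT}\ge\bar{\mathcal O}_\gamma)\ge1-\alpha$. In particular, $\hat{\mathcal O}_{\rm AT}$ is a valid O-value for $\mathcal O^*_\gamma$.*

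### 3.3 Power

**Theorem 3.2.**

*(1) If $\eta$ is nondecreasing and $n\mathcal I(o)\ge C\sqrt{L(o)}$, then $\hat{\mathcal O}_{\rm AT}$ refutes level $o$. In particular, under Assumption 2 it suffices that*
$$n\ge C\,n^*(o)\sqrt{\log\big(2+\min\{n^*(o)\,o,\ 1/(o\delta)\}\big)} .$$

*(2) Let the ranking be (2), with $\hat e$ fitted on a separate fold and $\|\hat e-e\|_{L^1(P_X)}\to0$ in probability. Then $\mathbb P(\hat{\mathcal O}_{\rm AT}<o)\to1$ for every $o\in(\bar{\mathcal O}_\gamma,1/2]$. No monotonicity is needed.*

Universally consistent estimates exist [Stone, 1977], so part (2) attains the limit of Theorem 2.1 under every distribution. For fixed $o$ and fixed $\delta>0$, part (1) matches the oracle up to a constant factor.

## 4 Lower Bounds

Let $\mathcal M$ be the set of distributions with $X\sim\mathrm{Unif}[0,1]$ and $e:[0,1]\to[0,1/2]$ nondecreasing. The ranking $t\equiv1$, $s(x)=x$ is correct for all of them. The analyst thus knows the order of the propensity scores but not their values.

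### 4.1 Arbitrary O-values

**Theorem 4.1.** *For every $\epsilon>0$ there are $c_\epsilon,L_\epsilon>0$ with the following property. If $L(o)\ge L_\epsilon$, then for every valid O-value there is $P\in\mathcal M$ with*
$$n\mathcal I(o)\ge c_\epsilon\sqrt{L(o)}\qquad\text{and}\qquad P(\hat{\mathcal O}<o)\le\alpha+\epsilon .$$

By Theorem 2.2, the sample exceeds the oracle's by a factor of order at least $\sqrt{L(o)}$, yet the O-value has almost no power. So the factor in Theorem 3.2 is optimal in its joint dependence on $n$, $o$ and $\delta$.

### 4.2 O-values that use one threshold at a time

**Theorem 4.2.** *Let $\gamma=1$, and fix $o$, $\alpha$ and $\epsilon>0$. There is $c'>0$ such that the following holds for all large $n$. Let $\mathcal R$ be any set of triples, and consider the test that rejects when $(k,N_k,N_n)\in\mathcal R$ for some $k$. If it has level $\alpha$ under $P_0$, then its power is at most $\alpha+\epsilon$ under some $P\in\mathcal M$ with*
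$$n\mathcal I(o)\ge c'\log n/\log\log n .$$

Given $\pi=\mathbb P(T=1)$, the DiT O-value is a minimum over $k$ of a function of $(k,N_k,N_n)$. This remains true for any band that bounds a tail probability by a function of its count and the group size. Theorem 4.2 therefore covers both versions in Lei et al. [2021] and every such refinement.

Maximizing over a confidence interval for $\pi$ does not help. The proof shows that $N_n$ has asymptotically the same law under $P$ and $P_0$. The interval thus covers $o$ with asymptotically at least its nominal probability. On that event, the O-value is at least the one computed with $\pi=o$.

**Remark 1.** The other three O-values may never succeed. Fix $o<1/2$, and let $e=o/2$ on a set of small probability $\epsilon$ and $e=1/2$ elsewhere. Then $n^*(o)<\infty$. As $\epsilon\to0$, both $\chi^2$-divergences between the arms vanish, so the DiM, DiR and CE population bounds tend to $1/2$ uniformly over scores. For small $\epsilon$, each of these O-values falls below $o$ with probability at most $\alpha$ at every sample size.

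## 5 Conclusion

With atomless covariates, the quantile overlap slack can be bounded down to $\bar{\mathcal O}_\gamma$ and no further. Given a correct ranking, the worst-case cost of not knowing the distribution is a factor of order $\sqrt{L(o)}$ in sample size, and the AT O-value attains it.

The sample-size results take the ranking as given and do not include the cost of learning it. Their constants are not optimized, and we have not compared the methods numerically. These constants affect only the power guarantee, since the procedure uses exact critical values.

# APPENDIX

## A Technical Proofs

We write $b=o\delta$ and drop the argument $o$ when it is fixed. All $O_{\mathbb P}$ bounds are uniform in $n$, $o$, $\delta$ and the distribution.

**Proof of Theorem 2.1.** It suffices to show that $\mathbb P(\hat{\mathcal O}<o)\le\alpha$ for each $0<o<\bar{\mathcal O}_\gamma$. If $\mathbb P(0<m(X)<o)=0$, then $\mathbb P(m(X)<o)=V(o)\le\delta$, and validity gives the claim. Otherwise $V(o)<V(\bar{\mathcal O}_\gamma)\le\delta$.

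Partition $\mathbb R^d$ into $M$ cells of probability $1/M$, and attach an independent uniform variable $U$ to each cell. Wherever $m(x)<o$, replace the probability of the rarer arm by $o\,\mathbf 1\{U\le m(x)/o\}$. This defines a random distribution $Q$.

The mass on which $Q$ violates the level $o$ is a sum of $M$ independent terms in $[0,1/M]$ with total mean $V(o)<\delta$. So $\mathcal O^*_\gamma(Q)\ge o$ with probability tending to one as $M\to\infty$. Given that the $X_i$ lie in distinct cells, the average of $Q^n$ agrees with $P^n$. The two laws are therefore within $n^2/M$ in total variation. Let $M\to\infty$. □

**Proof of Theorem 2.2.** Let $W(r)=\mathbb E[(o-Y)^2\mathbf 1\{R\le r\}]$. Since $(o-Y)^2+(1-2o)(o-Y)=o(1-o)$,
$$W(r)+(1-2o)\Delta(r)=o(1-o)(r-\delta)+o^2\delta .$$
Also $\Delta(r)\le o(r-\delta)$. Hence, for any ranking, if $\delta<r\le r'$ and $\Delta(r),\Delta(r')\ge0$, then
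$$\Delta(r)\le v(r),\qquad\mathbb E[g_rg_{r'}]\le W(r)\le v(r)\le2\{W(r)+\Delta(r)\}.\tag{5}$$
In particular, $\mathcal I\le2v(1)\le1$.

Let $a=(o-m(X))_+$. Under Assumption 2, $\max_r\Delta(r)=\mathbb E[a]-b$. If $\mathcal I=0$, then $V(o)\le\delta$, and $n^*=\infty$ by Theorem 2.1. Assume from now on that $\mathcal I>0$.

*Upper bound.* Take a sequence in (3) with sum at least $\mathcal I/2$. Discard the terms with $\Delta(r_l)\le0$ or $v(r_l)<\mathcal I/16$. By (5), these total at most $\mathcal I/8$, so the remaining sum $\mathcal I'$ is at least $\mathcal I/4$.

Put $f=\sum_l\{\Delta(r_l)/v(r_l)\}g_{r_l}$. Then $\mathbb E f=\mathcal I'$ and $|f|\le\sum_l\sqrt{\mathcal I/v(r_l)}\le14$. By (5),
$$\mathbb Ef^2\le\mathcal I'\sum_{k\in\mathbb Z}2^{-|k|/2}\le6\mathcal I'.$$
Thus $\log(1+f/28)$ has mean at least $c\mathcal I$ and second moment at most $C\mathcal I$. By continuity, this persists when $o$ is replaced in the $g_r$ by a slightly smaller $o'$.

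Now regard $f$ as a fixed function of an observation and its tie-breaker. Under any distribution with $\mathcal O^*_\gamma\ge o'$ we have $\mathbb Ef\le0$. Report $o'$ if $\prod_i(1+f_i/28)\ge1/\alpha$, and $1/2$ otherwise. This O-value is valid by Markov's inequality. By Chebyshev's inequality it refutes level $o$ once $n\mathcal I\ge C$.

*Lower bound.* We construct $Q$ with atomless covariates, $V_Q(o)\le\delta$, and squared Hellinger distance $H^2(P,Q)\le C\mathcal I$. Theorem 2.1 then gives
$$1-\alpha-\beta\le\mathrm{TV}(P^{n^*},Q^{n^*})\le\sqrt{Cn^*\mathcal I}.$$

Let $\sigma^2=\mathbb E[(o-Y)^2\mid X]=o^2+(1-2o)m(X)$. For $\lambda\in[0,1/2]$, put $w=\min\{\lambda,a/\sigma^2\}$ and
$$\frac{dQ_\lambda}{dP}=\frac{1-w(o-Y)}{1-\mathbb E[wa]},\qquad\text{where }\mathbb E[wa]\le\frac14 .$$
Where $a=0$, the conditional law of $T$ is unchanged. Where $a>0$,
$$\mathbb E[(o-Y)\{1-w(o-Y)\}\mid X]=(a-\lambda\sigma^2)_+\ge0,$$
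so the rarer arm is unchanged. Therefore
$$oV_{Q_\lambda}(o)-b=\frac{\varepsilon}{1-\mathbb E[wa]},\qquad\varepsilon\triangleq\mathbb E(a-\lambda\sigma^2)_+-b(1-\mathbb E[wa]).$$

The quantity $\varepsilon$ is continuous in $\lambda$ and positive at $0$. Let $\lambda$ be its first zero, or $1/2$ if there is none. In both cases $0\le\varepsilon=2\lambda\varepsilon$. If $\varepsilon>0$, move the rare-arm probabilities below $o$ proportionally towards $o$ until $V(o)=\delta$. This costs at most $2\varepsilon$ in total variation. Call the result $Q$.

With $J=\mathbb E[w^2\sigma^2]$ we have $\chi^2(Q_\lambda\|P)\le2J$. Hence
$$H^2(P,Q)\le16(J+\lambda\varepsilon).\tag{6}$$
Let $F=\mathbb E[wa]-\lambda b$. The identity $wa-w^2\sigma^2=\lambda(a-\lambda\sigma^2)_+$ gives
$$(1+\lambda b)F=J+\lambda\varepsilon-\lambda^2b^2 .$$
Since $\varepsilon\ge0$, we have $o\,\mathbb P(w=\lambda)\ge3b/4$. Thus $J\ge\frac34\lambda^2o^2\delta\ge\frac32\lambda^2b^2$. Using $\lambda b\le1/8$, we obtain
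$$J+\lambda\varepsilon\le4F.\tag{7}$$

It remains to bound $F$. The weight $w$ is nonincreasing in $R$. With $r(y)=\mathbb P(w>y)$, the layer-cake formula gives
$$F=\int_0^\lambda\Delta(r(y))\,dy,\qquad J=2\int_0^\lambda yW(r(y))\,dy .$$
Let $F_+=\int_0^\lambda\Delta(r(y))_+\,dy$. Let $\Lambda_j$ be the set of $y$ with $\Delta(r(y))>0$ and $2^{-j-1}<v(r(y))\le2^{-j}$. Since $|\Lambda_j|^2\le2\int_{\Lambda_j}y\,dy$, (5) and (7) yield
$$\sum_j2^{-j}|\Lambda_j|^2\le8\sum_j\int_{\Lambda_j}y\,(W+\Delta)(r(y))\,dy\le4J+4F_+\le20F_+ .$$
Treating even and odd $j$ separately in (3) gives $\sum_j2^j\sup_{y\in\Lambda_j}\Delta(r(y))^2\le2\mathcal I$. By Cauchy–Schwarz, $F_+^2\le40F_+\mathcal I$. So $F\le40\mathcal I$, and (6) and (7) finish the proof. □

**Proof of Proposition 3.1 and Theorem 3.1.** Let $q(x)=\gamma\min\{1,m(x)/o\}/(1-V(o))$. Then $q\le1$, $\mathbb Eq(X)=\gamma$, and $oq(X)\le\mathbb P(Y=1\mid X)$.

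Mark unit $i$ as regular with probability $q(X_i)$, and draw an independent $\xi_i\sim\mathrm{Bernoulli}(o)$. We can generate $Y_i$ so that $Y_i\ge\xi_i$ for regular units. The number $Z$ of other units is $\mathrm{Bin}(n,\delta)$. Given the covariates, marks and tie-breakers, the $\xi_i$ of the regular units, listed in rank order, are i.i.d. Bernoulli($o$). At least $(k-Z)_+$ of the first $k$ units are regular. This proves the proposition.

The statistic (4) is nonincreasing in each $N_k$. Applying the proposition at $o=\bar{\mathcal O}_\gamma$, when this is positive, proves the theorem. □

Theorem 3.2 needs three lemmas. Let $j_0$ be the least $j$ with $2^j>\ell$. For a grid index $j$, let $D_j$ be the denominator of $z_{k_j}$, so that $o2^j/2\le D_j^2\le3o2^j$. Put $\omega_j=(o2^j-B_{2^j})/D_j$.

**Lemma A.1.**

*(i) $\max_{\mathcal W}\big|\sum_{j\in\mathcal W}\{(\omega_j)_+^2-1/2\}\big|=O_{\mathbb P}(\sqrt L)$.*

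*(ii) For constants $\zeta_j\ge0$, the sum $\sum_j\{(\omega_j+\zeta_j)_+^2-(\omega_j)_+^2\}$ has mean at least $c\|\zeta\|_2^2$ and variance at most $C\|\zeta\|_2^2$.*

*Proof.* Split the walk at the times $2^i$, $i\ge j_0$. This writes $\omega_j=\sum_{i=j_0}^jc_{ij}\xi_i$ with $|c_{ij}|\le C2^{-(j-i)/2}$ and independent centered $\xi_i$. Since $o2^i\ge1$, the $\xi_i$ and $\omega_j$ have bounded fourth moments. Also $1/4\le\mathrm{Var}(\omega_j)\le1$ and $1-\mathrm{Var}(\omega_j)\le C2^{-(j-j_0)}$.

By the Berry–Esseen theorem and the fourth-moment bound, $\mathbb P(\omega_j>y)$ differs from the standard normal tail by at most $C\min\{2^{-(j-j_0)/2},y^{-4}\}$ for $y>0$. Integrating against $2y\,dy$ gives
$$|\mathbb E(\omega_j)_+^2-1/2|\le C2^{-(j-j_0)/4},$$
which is summable.

Let $d_{ij}$ be the change in the conditional expectation of $(\omega_j)_+^2$ when $\xi_i$ is revealed after its predecessors. Resampling $\xi_i$ shows that $\|d_{ij}\|_2\le C2^{-(j-i)/2}$. For each lag $h$, the terms $d_{j-h,j}$ are martingale differences in $j$, and there are at most $2L$ of them. By Doob's inequality, their largest absolute partial sum has $L^2$ norm at most $C2^{-h/2}\sqrt L$. Summing over $h$ proves (i).

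For (ii), if $\zeta_j\ge2$, the $j$th term has mean at least $\zeta_j^2-1$ by Jensen's inequality. If $\zeta_j<2$, it has mean at least $2\zeta_j\mathbb E(\omega_j)_+=\zeta_j\mathbb E|\omega_j|\ge c\zeta_j^2$. The term is $2\zeta_j$-Lipschitz in $\omega_j$. The Efron–Stein inequality therefore bounds the variance by
$$C\sum_i\Big(\sum_{j\ge i}\zeta_j2^{-(j-i)/2}\Big)^2\le C\|\zeta\|_2^2 .\qquad\square$$

**Lemma A.2.** *$c_\alpha(o)\le C_0\sqrt{L(o)}$, where $C_0$ depends only on $\alpha$.*

*Proof.* Let $G=|Z-n\delta|$, so that $\mathbb E(oG)^2\le o\ell$. With probability at least $1-A^{-2}$ we have $oG\le A\sqrt{o\ell}$, and hence $G\le A\ell$. With $i=(k-Z)_+\le u_k+G$,
$$ou_k-N^0_k\le oG+(oi-B_i).$$
Let $j\ge j_0$ be least with $u_k\le2^j$. On the above event, $z_k\le A+2\Gamma_j$, where
$$\Gamma_j=\max_{i\le(A+1)2^j}|oi-B_i|\big/\sqrt{o2^j}.$$
Doob's inequality bounds $\mathbb E\Gamma_j^4$ by a constant depending on $A$. At most $3L$ values of $j$ occur. So $\max_k(z_k)_+^2=O_{\mathbb P}(\sqrt L)$.

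Given $Z$, the difference $|N^0_{k_j}-B_{2^j}|$ is binomial with at most $G+1$ trials. Its unconditional second moment is at most $Co\ell$. Hence $\|z_{k_j}-\omega_j\|_2\le C2^{-(j-j_0)/2}$, and $\sum_j\mathbb E|(z_{k_j})_+^2-(\omega_j)_+^2|\le C$. Lemma A.1(i) now bounds the second term of (4). □

**Lemma A.3.** *There is $C_1$ such that $\mathcal T(o)>C_1\sqrt{L(o)}$ implies $\hat{\mathcal O}_{\rm AT}<o$.*

*Proof.* Let $o'\ge o$. Dividing the numerator and denominator of $z_k$ by $o$ shows that $z_k(o)_+$ is nondecreasing in $o$. So is $o/\ell(o)$. We always have $z_k(o)_+^2\le ou_k^2/\ell(o)$. If $o'\ge2o$ and $z_k(o)>0$, then $N_k\le o'u_k/2$, and so
$$z_k(o')^2\ge\frac{o'u_k^2}{4\{u_k+\ell(o')\}}.\tag{8}$$

We first show that $\mathcal T(o)\le65\,\mathcal T(o')$. Only the lost grid indices, those with $\ell(o)<2^j\le\ell(o')$, need attention. If $o'\le2o$ there is at most one, and it contributes at most $\mathcal T(o')$. Otherwise, let $j$ be the largest lost index with $z_{k_j}(o)>0$, if there is one. The lost indices contribute at most $\frac{16}3\,o4^j/\ell(o)$, while (8) gives $\mathcal T(o')\ge\frac1{12}\,o4^j/\ell(o)$. This proves the claim.

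Next let $\rho=\ell(o)/\ell(o')\le o'/o$, so that $L(o')\le L(o)+(\log_2\rho)_+$. Since $\mathcal T(o)\ge1$, some $k$ has $z_k(o)_+^2\ge1/2$. Then $ou_k^2\ge\ell(o)/2$ and $ou_k\ge1/2$. If $\rho\ge2$, (8) gives $\mathcal T(o')\ge\rho/16$.

For large $C_1$, these two bounds give $\mathcal T(o')>C_0\sqrt{L(o')}\ge c_\alpha(o')$ for all $o'\ge o$. Finally, $\mathcal T$ is lower semicontinuous, so the hypothesis also holds slightly below $o$. □

**Proof of Theorem 3.2.** By Lemma A.3, for part (1) it suffices to show that $\mathcal T\ge cn\mathcal I$ with probability at least $1-\beta$. Let $\mathcal I_1=\sup_{r>\delta}\Delta(r)_+^2/v(r)$ and $K(r)=\#\{i:R_i\le r\}$.

*Step 1: one tail.* Suppose $n\mathcal I_1\ge16/\beta$, and choose $r$ with $\Delta(r)_+^2/v(r)\ge\mathcal I_1/2$. The numerator of $z_{K(r)}$ is a sum of $n$ independent copies of $g_r$. By (5) and Chebyshev's inequality, it is at least $n\Delta(r)/2$ with probability at least $1-\beta/2$.

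The squared denominator is at most $o(K(r)-n\delta)_++o\ell$. This has mean at most $nv(r)+\sqrt{nv(r)}+1\le3nv(r)$. By Markov's inequality,
$$\mathbb P(\mathcal T\ge\beta n\mathcal I_1/48)\ge1-\beta.\tag{9}$$
This step does not use monotonicity. It settles part (1) unless $\mathcal I_1\le c_2\mathcal I$, for a small constant $c_2$ of our choice. We assume this in Steps 2 and 3.

*Step 2: choosing the interval.* Let $r^*=\sup\{r:\eta(r)<o\}$. Then $\Delta$ is nondecreasing before $r^*$ and nonincreasing after it. Put $U=n(r^*-\delta)$, $\kappa=\beta/16$ and $x_j=k_j/n$. Let $\mathcal W$ be the set of grid indices with $2^j\le\kappa U$ and $\Delta(x_j)\ge0$. It is an interval, because these $x_j$ lie below $r^*$. For $j\in\mathcal W$, set $\zeta_j=n\Delta(x_j)/D_j$.

Take any sequence in (3), and let $U_l=n(r_l-\delta)$. Split the positive terms $n\Delta(r_l)^2/v(r_l)$ into three classes.

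- Suppose $U_l\le\ell$. By (5), the terms with $nv(r_l)\le1$ total at most $2$. The others have $o\ell/2\le nv(r_l)\le2o\ell$, so there are at most three.
- Suppose $U_l>\kappa U/2$. Then $v(r_l)\ge\kappa v(r^*)/2$ and $\Delta(r_l)\le\Delta(r^*)$. These terms total at most $4n\mathcal I_1/\kappa$.
- Otherwise, choose $j$ with $U_l\le2^j<2U_l$. Then $j\in\mathcal W$ and the term is at most $6\zeta_j^2$. Distinct $l$ give distinct $j$, since $U_{l+1}\ge2U_l$.

Hence $n\mathcal I\le2+(3+4/\kappa)n\mathcal I_1+6\|\zeta\|_2^2$. For small $c_2$ and large $n\mathcal I$, this gives $\|\zeta\|_2^2\ge n\mathcal I/12$.

In particular $\mathcal W$ is nonempty, so $\kappa U>\ell\ge\max\{1,\sqrt{n\delta}\}$. Thus $\mathrm{Var}\,K(r^*)\le n\delta+U\le2\kappa U^2$. Also $k_j\le nr^*-U/2$ on $\mathcal W$. So, with probability at least $1-\beta/2$, all these $k_j$ are at most $K(r^*)$. On that event, replacing $\eta$ by $\min\{\eta,o\}$ changes none of the $z_{k_j}$ with $j\in\mathcal W$. We make this replacement and write $a=o-\eta\in[0,o]$.

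*Step 3: comparison with the walk.* Generate the sorted responses as $\mathbf 1\{U'_i\le\eta(R_{(i)})\}$, with independent uniforms $U'_i$. Let $\bar k=\lceil n\delta\rceil$, and build $B$ from the indicators $\mathbf 1\{U'_i\le o\}$, $i>\bar k$. Put
$$\Sigma_j=\sum_{i\le k_j}a(R_{(i)}),\qquad M_j=\int_0^{x_j}a=b+\Delta(x_j),\qquad\mu=\sum_{i\le\bar k}\eta(R_{(i)}).$$
Then
$$D_jz_{k_j}=D_j\omega_j+(\Sigma_j-nb)+\Xi_j,\tag{10}$$
where $\Xi_j$ is $B_{2^j}-N_{k_j}$ centered given the $R_i$. Its conditional variance is at most
$$\mu+\sum_{\bar k<i\le k_j}a(R_{(i)})\le\Sigma_j-nb+2\mu.$$

Since $a$ is nonincreasing, $\Sigma_j\le k_ja(x_j)+\sum_i(a(R_i)-a(x_j))_+$. Hence $\mathbb E\Sigma_j\le nM_j$.

For the other direction, let $K=K(x_j)$ and $\Sigma'=\sum_ia(R_i)\mathbf 1\{R_i\le x_j\}$. Then $\Sigma_j\ge\Sigma'-(K-k_j)_+\Sigma'/K$, with $0/0=0$. We have $\mathbb E\Sigma'=nM_j$, $\mathrm{Var}\,\Sigma'\le noM_j$, $\mathbb E[(\Sigma'/K)^2\mid K]\le oM_j/x_j$ and $\mathrm{Var}\,K\le nx_j$. Therefore
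$$\|(nM_j-\Sigma_j)_+\|_2\le2\sqrt{noM_j}\le2\sqrt{o\ell+n\Delta(x_j)}.\tag{11}$$

Let $j_1=\min\mathcal W$. We have $\mu\le ok_{j_1}-\Sigma_{j_1}$ and $M_{j_1}\ge b$, so (11) gives $\mathbb E\mu\le Co2^{j_1}$. Substituting these bounds in (10) yields $z_{k_j}\ge\omega_j+\zeta_j-\varepsilon_j$, where $\varepsilon_j\ge0$ and
$$\mathbb E\varepsilon_j^2\le C\,\frac{o2^{j_1}+n\Delta(x_j)}{o2^j}\le C(1+\zeta_j)2^{-(j-j_1)/2}.$$

Now use $(y-\varepsilon)_+^2\ge y_+^2-2y_+\varepsilon$. By Cauchy–Schwarz,
$$\mathbb E\sum_{j\in\mathcal W}(\omega_j+\zeta_j)_+\varepsilon_j\le C(1+\|\zeta\|_2)^{3/2}.$$
Together with Lemma A.1, this gives
$$\sum_{j\in\mathcal W}\Big\{(z_{k_j})_+^2-\frac12\Big\}\ge c\|\zeta\|_2^2-O_{\mathbb P}\big(\sqrt L+(1+\|\zeta\|_2)^{3/2}\big).$$
If $n\mathcal I\ge C\sqrt L$, the right side exceeds $cn\mathcal I$ with probability at least $1-\beta/2$. This proves the first claim of part (1). The second follows from Theorem 2.2 and the bound $n/\ell\le\min\{no,1/(o\delta)\}$.

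*Part (2).* The tail $\{s(X)<o\}$ has
$$\Delta\ge o\{V(o)-\delta\}-2\|\hat e-e\|_{L^1(P_X)}.$$
So $\mathcal I_1$ is bounded away from zero with probability tending to one. Apply (9) and Lemma A.3, with $\beta$ arbitrary. □

**Proof of Theorem 4.1.** We use the $\chi^2$ mixture method [Ingster and Suslina, 2003]. Let $J=\lfloor\log_4(n/(4\ell))\rfloor$, which is of order $L$ when $L$ is large. For $1\le j\le J$, put
$$y_j=4^{-j},\qquad a_j(x)=\sqrt{o/(ny_j)}\;\mathbf 1\{\delta<x\le\delta+y_j\}.$$
Since $ny_J\ge4/o$, we have $\sum_ja_j\le o$. So for each set $S$ of indices, the propensity score $o\mathbf 1\{x>\delta\}-\sum_{j\in S}a_j(x)$ defines a distribution $P_S\in\mathcal M$.

For $j\in S$ we have $\Delta(\delta+y_j)\ge\sqrt{oy_j/n}$. Since $y_j\ge4o\delta$, we also have $oy_j\le v(\delta+y_j)\le\frac54oy_j$. Hence $n\mathcal I\ge\frac45|S|$.

Let $G=\lfloor\sqrt J\rfloor$ and $q=\lfloor\kappa G\rfloor$, with $\kappa\le1/2$. Take $q$ groups of $G$ consecutive indices, separated by gaps of length $G$. Form $S$ by choosing one index uniformly from each group, and let $S'$ be an independent copy. Because $n\int a_ja_{j'}=o\,2^{-|j-j'|}$,
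$$1+\chi^2(\mathbb E_SP_S^n\,\|\,P_0^n)\le\mathbb E\exp\Big(2\sum_{j\in S,\,j'\in S'}2^{-|j-j'|}\Big)\le\Big(1+\frac{20}G\Big)^q\exp(2q^22^{-G}).$$
The last step uses $e^{2y}\le1+(e^2-1)y$ on $[0,1]$ within groups, and the gaps between groups.

The right side is at most $1+\epsilon^2$ for small $\kappa$ and large $L$. Validity gives $P_0(\hat{\mathcal O}<o)\le\alpha$. So the average of $P_S(\hat{\mathcal O}<o)$ is at most $\alpha+\epsilon$. □

**Proof of Theorem 4.2.** Constants here may depend on $o$. Let $J=\lfloor\frac12\log_2n\rfloor$. For $1\le j\le J$ and an integer $y$, let $A_j(y)$ be the event that $(k,N_k,y)\in\mathcal R$ for some $k\in(2^{j-1},2^j]$.

*Step 1: finding scales that the test neglects.* The maximal correlation between partial sums of $k$ and $k'\ge k$ i.i.d. square-integrable variables is $\sqrt{k/k'}$ [Dembo et al., 2001]. By the Markov property, under $P_0$ the indicators of $A_j(y)$ and $A_{j'}(y)$ have correlation at most $C2^{-|j-j'|/2}$. So the number of these events that occur has variance at most $C_2$ times its mean.

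Call $y$ *good* if that mean is at most $C_2/\epsilon$. For other $y$, Chebyshev's inequality shows that some $A_j(y)$ occurs with probability at least $1-\epsilon$.

Under $P_0$, the pair $((N_k)_{k\le2^J},N_n)$ is within $O(n^{-1/4})$ of independence in total variation. Indeed, a unit shift changes $\mathrm{Bin}(n-2^J,o)$ by $O(n^{-1/2})$, and $N_{2^J}$ has standard deviation $O(n^{1/4})$. Let $A_j^*=A_j(N_n)\cap\{N_n\text{ good}\}$. For large $n$,
$$\sum_jP_0(A_j^*)\le C_2/\epsilon+1,\qquad P_0(N_n\text{ not good, no rejection})\le2\epsilon.\tag{12}$$
Fix a small $\tau>0$. By pigeonhole, there is an interval $\mathcal W=(w,w+h]$ of indices with $h\ge c_3J$ and $\sum_{j\in\mathcal W}P_0(A^*_j)\le\tau$, where $c_3$ depends on $\tau$ and $\epsilon$.

*Step 2: the alternative.* Let $S$ be the middle third of $\mathcal W$, and let $\zeta=c_4/\sqrt{\log J}$. Set
$$e(x)=o-\zeta\sum_{j\in S}2^{-j/2}\mathbf 1\{x\le2^j/n\}.$$
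For large $n$ this defines $P\in\mathcal M$. The tails $2^j/n$, $j\in S$, give $n\mathcal I\ge\zeta^2|S|/o$, which is of order $\log n/\log\log n$.

With probability tending to one, for every $j\in S$ at most $2^{j+1}$ covariates lie below $2^j/n$. Condition on such covariates. The sorted treatments are then independent with means $o-a_i$, where
$$0\le a_i\le C\zeta\min\{i^{-1/2},2^{-(\min S)/2}\}\,\mathbf 1\{i\le2^{1+\max S}\}.\tag{13}$$

*Step 3: likelihood ratios of grouped counts.* The likelihood ratio against $P_0$ is $\prod_i(1+\theta_i\chi_i)$, where
$$\theta_i=\frac{a_i}{\sqrt{o(1-o)}},\qquad\chi_i=\frac{o-T_{(i)}}{\sqrt{o(1-o)}}.$$
Partition the indices into groups, and let $\bar\theta$ be $\theta$ averaged within groups. The likelihood ratio $\Lambda$ of the group sums is the average of this product over within-group permutations.

By Maclaurin's inequality, each coefficient of $\Lambda$ in the orthonormal monomials of $\chi$ lies between zero and the corresponding coefficient of $\prod_i(1+\bar\theta_i\chi_i)$. So the degree-$p$ part of $\Lambda$ has $L^2$ norm at most $\|\bar\theta\|_2^p$. Hypercontractivity states that $\|f\|_q\le(q/o)^{p/2}\|f\|_2$ for $q\ge2$ and polynomials $f$ of degree $p$ in independent Bernoulli($o$) variables [O'Donnell, 2014, Chapter 10]. Hence
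$$\|\Lambda-1\|_q\le\sum_{p\ge1}\big(\sqrt{q/o}\,\|\bar\theta\|_2\big)^p.\tag{14}$$

*Step 4: bounding the power.* For $j\in\mathcal W$, use the groups $[1,2^{j-1}]$ and $(2^j,n]$, with singletons in between. Their sums determine $A_j^*$, and (13) gives $\|\bar\theta\|_2\le C\zeta$. With $q=\log J$ and small $c_4$, (14) gives $\|\Lambda\|_q\le2$. By Hölder's inequality, for small $\tau$,
$$\sum_{j\in\mathcal W}P(A_j^*)\le2\sum_{j\in\mathcal W}P_0(A_j^*)^{1-1/q}\le2J^{1/q}\tau^{1-1/q}\le6\sqrt\tau\le\epsilon.$$

Finally, use the single group $(2^w,2^{w+h}]$, with singletons elsewhere. By (13), $\|\bar\theta\|_2^2\le C2^{-h/3}\to0$. By (14) with $q=2$, these group sums have laws under $P$ and $P_0$ whose total variation distance vanishes.

These sums determine the event that the test rejects at some $k\notin(2^w,2^{w+h}]$ or that $N_n$ is not good. By (12), this event has $P_0$-probability at most $\alpha+2\epsilon$. Every rejection lies in this event or in some $A_j^*$ with $j\in\mathcal W$. So the power is at most $\alpha+4\epsilon$ for large $n$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. □
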